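# Minimax Derivative Estimation with Higher Order Empirical Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the $q$th derivative of a regression function at interior points of an equispaced design, when the derivative of order $\beta=q+s$ has a known bound. For $s=1$, De Brabanter et al. (2013) bounded the orders of the bias and variance of recursively defined empirical derivatives. We show that, with suitable real weights, their recursion attains the exact asymptotic minimax risk among all estimators when the errors are only known to be uncorrelated with a given variance. The minimax constant is the value of an extremal problem of Kolmogorov type. Our main result is an explicit formula for it that is asymptotically exact as $\beta\to\infty$, uniformly in $q$, together with explicit kernels that attain it in this limit. For fixed $s$ and $q\to\infty$ the constant tends to the square of a Favard constant, which is $\pi^2/4$ for $s=1$. This limit also holds for independent Gaussian errors. In the same regime the original weights, and standard local polynomial fits whose degree exceeds $q$ by a fixed amount, lose a factor of order at least $q^s$. We also find the variance minimizing weights for every $q$.

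**Keywords:** nonparametric derivative estimation, empirical derivative, minimax constant, Kolmogorov inequality, optimal recovery

## 1. Introduction

We first review earlier work and state our aims. We then fix the model and recall the definition of empirical derivatives.

### 1.1 Previous Methods And Objectives

Empirical derivatives are weighted averages of symmetric difference quotients, applied $q$ times in succession to estimate a $q$th derivative (Charnigo et al., 2011; De Brabanter et al., 2013). The main result of De Brabanter et al. (2013, Theorem 4) concerns a regression function with $q+1$ continuous derivatives and windows containing of the order of $n^\lambda$ points. For one particular choice of weights it gives bias $O(n^{\lambda-1})$ and variance $O(n^{2q-\lambda(2q+1)})$. The best $\lambda$ yields a mean squared error (MSE) of $O(n^{-2/(2q+3)})$. The weights were optimized only for $q=1$, and only for variance, because the estimator is not jointly linear in the weights of different levels.

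Wang and Lin (2015) reduced the bias by fitting regressions to sequences of differences. Dai et al. (2016) replaced the recursion by a single linear combination of the observations. They minimized its variance at a fixed level of bias reduction and obtained the optimal rate. Liu and De Brabanter (2018) treated random design. Related differentiation formulas based on orthogonal polynomials are surveyed by Diekema and Koornwinder (2012), and local polynomial fitting is covered by Fan and Gijbels (1996).

Since the rate is settled, further progress concerns the constant. The theory of Ibragimov and Khas'minskii (1985), Donoho and Liu (1991) and Donoho (1994a) reduces minimax linear estimation to optimal recovery. Here that means finding the best constant in

$$|f^{(q)}(0)|\le A\,\|f\|_2^{\tau}\,\|f^{(\beta)}\|_\infty^{1-\tau},\qquad \tau=\frac{2(\beta-q)}{2\beta+1}, \tag{1}$$

for functions on the real line. The same problem governs exact constants under sup-norm loss (Donoho, 1994b). Gabushin (1968) solved it for $\beta=2$, and Zhao (1997) found the corresponding estimator for $q=0$. All orders have been solved when the two norms on the right are both uniform norms (Kolmogorov, 1939) or both $L_2$ norms (Taikov, 1968; see Kalyabin, 2004, for the half-line). For the mixed norms in (1), we know of explicit values only for the lowest $\beta$, and of no sharp asymptotic formula.

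Our main objective is such a formula, valid uniformly in $q$ as $\beta\to\infty$, with explicit kernels attaining it. We also show that these kernels can be realized by empirical derivatives, and that their gain over the customary weights is unbounded as $q$ grows.

Section 2 describes which estimators the recursion can produce and proves that it is minimax. Section 3 evaluates the minimax constant. Section 4 compares it with the constants of earlier methods, and Section 5 concludes. The longer proofs are in the appendices.

### 1.2 Model And Empirical Derivatives

Let $x_1<\dots<x_n$ be equispaced on a compact interval $\mathcal X$ of length $d(\mathcal X)$, with spacing $\Delta=d(\mathcal X)/(n-1)$. We observe

$$Y_i=m(x_i)+e_i,\qquad \mathbf E\,e_i=0,\qquad \mathbf E\,e_ie_j=\sigma^2\mathbf 1\{i=j\}, \tag{2}$$

with $\sigma>0$. Given integers $q,s\ge1$ and $B>0$, put

$$\beta=q+s,\qquad \tau=\frac{2s}{2\beta+1},\qquad \rho_n=B^{2-2\tau}(\sigma^2\Delta)^\tau,$$

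and let $\mathcal M=\{m\in C^\beta(\mathcal X):\|m^{(\beta)}\|_\infty\le B\}$. The setting of De Brabanter et al. (2013) is $s=1$.

Starting from $Y_i^{(0)}=Y_i$, empirical derivatives are defined by

$$Y_i^{(l)}=\sum_{j=1}^{k_l}w_{j,l}\,\frac{Y_{i+j}^{(l-1)}-Y_{i-j}^{(l-1)}}{x_{i+j}-x_{i-j}},\qquad \sum_{j=1}^{k_l}w_{j,l}=1,\qquad l=1,\dots,q. \tag{3}$$

The weights are real and may be negative. We write $K=k_1+\dots+k_q$ and consider the interior indices $K<i\le n-K$.

The imaginary unit is $\mathrm i$, and $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$.

## 2. Optimal Weights For Empirical Derivatives

In this section we remove the nonlinearity in the weights by factoring a polynomial. We then minimize first the variance and afterwards the worst case MSE.

### 2.1 Factorization And Minimum Variance

Call $\sum_ja_je^{\mathrm ij\theta}$ the *symbol* of the estimator $\sum_ja_jY_{i+j}$.

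**Lemma 1** *The symbol of $Y_i^{(q)}$ is $(\mathrm i\sin\theta/\Delta)^qQ(\cos\theta)$, where $Q$ is a real polynomial with $Q(1)=1$ and $\deg Q\le K-q$. Conversely, given $k_1,\dots,k_q$, such a polynomial arises from some choice of weights if all its zeros are real, or if $\deg Q\le K-2q$.*

Proof: see Appendix A. ■

**Proposition 2** *Assume model (2). For all $q$ and $k_1,\dots,k_q$, the minimum of $\mathbf{Var}(Y_i^{(q)})$ over the weights equals*

$$\frac{\sigma^2}{(2\Delta)^{2q}}\cdot\frac{2q+1}{2K+1}\binom{2q}{q}\Big/\binom{K+q}{2q}.$$

*The minimizers are obtained as follows. Partition the zeros of the Jacobi polynomial $P_{K-q}^{(q+1/2,\,q-1/2)}$ into sets $\mathcal Z_l$ of sizes $k_l-1$, and put*

$$w_{j,l}=\frac{2j}{\pi}\int_0^\pi\sin(j\theta)\sin\theta\prod_{z\in\mathcal Z_l}\frac{\cos\theta-z}{1-z}\,d\theta .$$

Proof: see Appendix A. ■

For $q=1$ the minimum is $3\sigma^2/\{\Delta^2K(K+1)(2K+1)\}$, in agreement with De Brabanter et al. (2013).

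### 2.2 Minimax Weights

Let $A_{q,s}$ be the best constant in (1), over real $f\in L_2(\mathbb R)$ with $f^{(\beta-1)}$ Lipschitz. Define

$$C_{q,s}=\tau^\tau(1-\tau)^{1-\tau}A_{q,s}^2 .$$

Put $\gamma(t)=t^{s-1}/(s-1)!$ and $E_s(t)=\frac12\gamma(t)\operatorname{sign}t$. We call a real function $P$ an *error kernel* if

- $P(-t)=(-1)^sP(t)$;
- $E_s-P$ is infinitely differentiable on $\mathbb R$;
- $P$ and all its derivatives decay faster than any power at infinity.

The associated smoothing kernel is $G=(E_s-P)^{(s)}$. It is an even Schwartz function, and $P^{(s)}=\delta_0-G$ in the sense of distributions. Therefore

$$u-G*u=P*u^{(s)} \tag{4}$$

whenever $u^{(s)}$ is bounded. Define

$$A(P)=\Big(\frac{\|P\|_1}{1-\tau}\Big)^{1-\tau}\Big(\frac{\|G^{(q)}\|_2}{\tau}\Big)^{\tau},\qquad C(P)=\tau^\tau(1-\tau)^{1-\tau}A(P)^2 .$$

These definitions also make sense for $q=0$. The next lemma is the classical duality of optimal recovery (Arestov, 1996; Donoho, 1994a). We include a proof for our class of kernels.

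**Lemma 3** *For $q\ge0$ and $s\ge1$, $A_{q,s}=\inf_PA(P)$, where $P$ ranges over error kernels.*

Proof: see Appendix B. ■

**Theorem 4** *Assume model (2), and fix $q,s\ge1$, $B$ and $\sigma$.*

*(a) Let $k_1,\dots,k_q$ satisfy $K<n/2$ and $Kn^{-2\beta/(2\beta+1)}\to\infty$. For every error kernel $P$ there are weights in (3) such that*

$$\max_{K<i\le n-K}\ \sup_{m\in\mathcal M}\mathbf E\big(Y_i^{(q)}-m^{(q)}(x_i)\big)^2\le\{C(P)+o(1)\}\rho_n .$$

*There are also weights for which this holds with $C_{q,s}$ in place of $C(P)$.*

*(b) Uniformly in $i$, every estimator of $m^{(q)}(x_i)$ has worst case MSE at least $\{C_{q,s}-o(1)\}\rho_n$. The worst case is taken over $m\in\mathcal M$ and all error laws satisfying (2).*

*(c) If the errors are independent $N(0,\sigma^2)$, the lower bound over $m\in\mathcal M$ holds with $e^{-\tau^2}C_{q,s}$ in place of $C_{q,s}$.*

Proof: see Appendix B. ■

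The recursive form of (3) thus costs nothing asymptotically, however $K$ is divided among the levels. It remains to find $C_{q,s}$ and a good kernel.

## 3. The Minimax Constant For Higher Orders

We first construct the kernel and then state the main result.

### 3.1 An Explicit Kernel

Put $L=\beta+\frac12$, so that $\tau=s/L$, and let $\varepsilon=(-1)^{s+1}$. Define

$$\chi(\zeta)=\frac{\pi\zeta}2\coth\frac{\pi\zeta}2,\qquad c_\tau=\frac1\tau\int_0^\tau\pi u\cot(\pi u)\,du,$$

$$\phi(\zeta)=\frac12\int_0^\zeta\{\chi(w+\mathrm i\tau)+\chi(w-\mathrm i\tau)\}\,dw-c_\tau\zeta,\qquad \Phi(z)=z+\phi(z/L).$$

Further, let

$$V(y)=\frac{\Phi(\mathrm iy)}{\mathrm i},\qquad D(v)=\frac{e^v-\varepsilon e^{-v}}2,\qquad \mu(y)=\frac{\gamma(y)}{D(V(y))},$$

$$\Pi_y(t)=\frac1{2L}\,\frac{\sin(\pi y/L)}{\cosh(\pi t/L)-\cos(\pi y/L)} .$$

Our kernel is

$$P^*(t)=\cos\Big(\Phi(t)-\frac{s\pi}2\Big)\int_0^L\Pi_y(t)\,\mu(y)\,dy,\qquad t\ne0. \tag{5}$$

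With $\Phi(t)=t$ and $L=\infty$, formula (5) becomes the error of best $L_1$ approximation of $E_s$ by entire functions of exponential type one. That construction belongs to the theory of Favard, Akhiezer and Krein (see Achieser, 1956). We replace entire functions by functions analytic in a strip, and we let the frequency drift. The drift $\phi$ is chosen so that the upper bound from (5) meets the lower bound from a correspondingly modulated version of the Euler splines used by Kolmogorov (1939).

### 3.2 Asymptotic Value Of The Constant

The Favard constants are

$$\kappa_s=\frac4\pi\sum_{j\ge0}\frac{\varepsilon^j}{(2j+1)^{s+1}} .$$

They lie in $[1,\pi/2]$, with $\kappa_1=\pi/2$, $\kappa_2=\pi^2/8$ and $\kappa_s\to4/\pi$. Put

$$C^*_{q,s}=\kappa_s^2\,(1-\tau)^{1-\tau}\Big(\frac{\pi^2}{4(2\beta+1)\sin\pi\tau}\Big)^{\tau}\exp\Big(2\int_0^\tau\log\sin(\pi u)\,du\Big). \tag{6}$$

**Theorem 5** *Let $q\ge0$ and $s\ge1$ be integers and $\beta=q+s$.*

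*(a) As $\beta\to\infty$, $C_{q,s}/C^*_{q,s}\to1$ uniformly in $0\le q<\beta$.*

*(b) Fix $\tau_0\in(0,1)$. For $\tau\le\tau_0$ and all sufficiently large $\beta$, the function $P^*$ is an error kernel. Both $C_{q,s}$ and $C(P^*)$ equal*

$$C^*_{q,s}\{1+O(\tau\beta^{-1/2})\}.$$

*The threshold for $\beta$ and the implied constant depend only on $\tau_0$.*

Proof: see Appendix C. ■

When $\tau\to1$, the value (6) is attained asymptotically by the band-limited kernel in Appendix C.5.

The factor $\tau$ in the remainder matters. The sample size needed to reach a prescribed small MSE is proportional to $C_{q,s}^{1/\tau}$. Part (b) determines this quantity up to a factor $1+O(\beta^{-1/2})$, even when $\tau\to0$.

**Corollary 6** *Fix $s$. Let $R_n$ be the minimax MSE over $\mathcal M$, among all estimators, for $m^{(q)}(x_{\lceil n/2\rceil})$. The errors may either range over all laws in (2) or be independent $N(0,\sigma^2)$. As $q\to\infty$, both $\liminf_nR_n/\rho_n$ and $\limsup_nR_n/\rho_n$ equal*

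$$\kappa_s^2\Big\{\frac{\pi^3s}{8e^3q^2}\big(1+O(q^{-1/2})\big)\Big\}^{\tau}.$$

*The same expression is attained by the empirical derivatives built from $P^*$. In particular, $C_{q,1}\to\pi^2/4$.*

Proof: Here $\tau=(s/q)\{1+O(1/q)\}$. In (6), use $(1-\tau)^{(1-\tau)/\tau}=e^{-1}\{1+O(\tau)\}$ and $\tau^{-1}\int_0^\tau\log\sin(\pi u)\,du=\log(\pi\tau)-1+O(\tau^2)$. Then apply Theorems 4 and 5(b), noting that $e^{-\tau^2}=\{1+O(1/q)\}^\tau$. ■

## 4. Comparison With Existing Methods

By Corollary 6, the optimal constant stays bounded in $q$. The constants of the usual estimators do not.

**Proposition 7** *Assume model (2). Fix integers $s\ge1$ and $r,\nu\ge0$. Consider either of the following estimators of $m^{(q)}(x_i)$ at $i=\lceil n/2\rceil$:*

*(i) the empirical derivative with the weights of De Brabanter et al. (2013), namely $w_{j,1}\propto j^2$ and $w_{j,l}\propto j$ for $l\ge2$, and any deterministic $k_1,\dots,k_q$ with $K<n/2$;*

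*(ii) the local polynomial estimator of degree $q+r$ with kernel $(1-u^2)^\nu\mathbf 1\{|u|\le1\}$ and any deterministic bandwidths $h_n\to0$ with $nh_n\to\infty$.*

*There is $c=c(s,r,\nu)>0$ such that, for all sufficiently large $q$,*

$$\liminf_{n\to\infty}\ \rho_n^{-1}\sup_{m\in\mathcal M}\mathrm{MSE}\ \ge\ c\,q^s .$$

Proof: see Appendix D. ■

Case (ii) covers the uniform, Epanechnikov, biweight and triweight kernels. By the Gauss–Markov theorem, $\nu=0$ gives the linear combination of least variance on a symmetric window among those that are exact for polynomials of degree $q+r$. Hence it also covers the symmetric variance minimizing estimators of Dai et al. (2016) at a fixed level of bias reduction.

## 5. Conclusion

With suitable weights, empirical derivatives attain the minimax constant under uncorrelated errors for every derivative order and every integer smoothness above it. Formula (6) gives this constant asymptotically, uniformly in the derivative order. Under the smoothness assumption of De Brabanter et al. (2013), the new weights lower the asymptotic worst case MSE by a factor of order at least $q$ for large $q$.

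Formula (6) is a limit in $\beta$, taken after $n\to\infty$. For fixed $\beta$ we characterize the constant only through (1), and under Gaussian errors only up to the factor $e^{-\tau^2}$. The weights depend on $s$ and $B/\sigma$, and the upper bounds concern interior points of an equispaced design.

## Appendix A. Proofs Of Lemma 1 And Proposition 2

**Lemma 1.** Level $l$ of (3) has symbol $(\mathrm i\sin\theta/\Delta)Q_l(\cos\theta)$, where

$$Q_l(\cos\theta)=\sum_{j=1}^{k_l}w_{j,l}\frac{\sin j\theta}{j\sin\theta}. \tag{7}$$

The $j$th fraction is a polynomial in $\cos\theta$ of exact degree $j-1$, equal to one at $\theta=0$. So (7) is a bijection between weight vectors and real polynomials with $\deg Q_l<k_l$ and $Q_l(1)=1$. Symbols multiply, so $Q=\prod_lQ_l$.

Conversely, if all zeros of $Q$ are real, distribute its linear factors among the levels. In general, $Q$ is a product of $\lceil\frac12\deg Q\rceil$ real factors of degree at most two, each equal to one at $1$. The levels can hold $\sum_l\lfloor(k_l-1)/2\rfloor$ such factors. This integer is at least $(K-2q)/2$, which suffices when $\deg Q\le K-2q$.

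**Proposition 2.** By Parseval's identity,

$$\mathbf{Var}(Y_i^{(q)})=\frac{\sigma^2}{\pi\Delta^{2q}}\int_{-1}^1Q(x)^2(1-x^2)^{q-1/2}dx .$$

Let $p_j$ be the orthonormal polynomials for this weight, and put $N=K-q$. By the Cauchy–Schwarz inequality, the minimum of the integral subject to $\deg Q\le N$ and $Q(1)=1$ is $1/\sum_{j\le N}p_j(1)^2$. The unique minimizer is proportional to $\sum_{j\le N}p_j(1)p_j$.

This polynomial is orthogonal to $(1-x)u(x)$ whenever $\deg u<N$. It is therefore a multiple of $P_N^{(q+1/2,q-1/2)}$ and has $N$ simple zeros in $(-1,1)$. By Lemma 1 it is attainable. Its factorizations are the stated partitions, and Fourier inversion in (7) gives the weights.

The normalization of the Gegenbauer polynomials (Szegő, 1975, Section 4.7) gives

$$p_j(1)^2=\frac{4^q}{\pi\binom{2q}q}\cdot\frac{j+q}q\binom{j+2q-1}{j}.$$

By induction on $N$,

$$\sum_{j\le N}\frac{j+q}q\binom{j+2q-1}j=\frac{2N+2q+1}{2q+1}\binom{N+2q}{2q}.$$

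This gives the stated minimum.

## Appendix B. Proofs Of Lemma 3 And Theorem 4

We repeatedly use the inequality

$$x+y\ge\Big(\frac x{1-\tau}\Big)^{1-\tau}\Big(\frac y\tau\Big)^\tau,\qquad x,y\ge0, \tag{8}$$

which is an equality when $x/(1-\tau)=y/\tau$. We also use $2s(1-\tau)=(2q+1)\tau$.

**Lemma 3.** By (4),

$$f^{(q)}=P*f^{(\beta)}+G^{(q)}*f. \tag{9}$$

Applying this to $f(h\,\cdot)$ gives

$$|f^{(q)}(0)|\le h^s\|P\|_1\|f^{(\beta)}\|_\infty+h^{-q-1/2}\|G^{(q)}\|_2\|f\|_2 .$$

Minimizing over $h$ shows that $A_{q,s}\le A(P)$.

For the converse, fix an error kernel $P_0$, for example $E_s$ times an even smooth cutoff. Give $L_1\times L_2$ the sum norm. Let $d$ be the distance from $(P_0,G_0^{(q)})$ to the subspace $\{(\varphi,-\varphi^{(\beta)}):\varphi\in C_c^\infty\}$.

By the Hahn–Banach theorem there are $g$ and $f$ with $\|g\|_\infty\le1$ and $\|f\|_2\le1$ such that the functional $(u,v)\mapsto(g*u)(0)+(f*v)(0)$ vanishes on the subspace and equals $d$ at $(P_0,G_0^{(q)})$. The first property says that $g=f^{(\beta)}$. By (9), the second says that $d=f^{(q)}(0)\le A_{q,s}$.

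Symmetrizing $P_0+\varphi$ increases neither norm. Hence $d=\inf_P(\|P\|_1+\|G^{(q)}\|_2)$ over the error kernels of the form $P_0+\varphi$. By (8), $\inf_PA(P)\le d$.

**Theorem 4(a).** Multiplying $P$ by increasingly wide smooth even cutoffs gives compactly supported error kernels whose constants tend to $C(P)$. By Lemma 3 and a diagonal argument, it suffices to treat compactly supported $P$. Define $h$ and $N$ by

$$h^{2\beta+1}=\frac{(1-\tau)\sigma^2\Delta\|G^{(q)}\|_2^2}{\tau B^2\|P\|_1^2},\qquad N=\frac h\Delta\asymp n^{2\beta/(2\beta+1)} .$$

Near zero, $(\theta/\sin\theta)^q$ is an analytic function of $1-\cos\theta$. Truncating its series gives a fixed polynomial $Q_0$ with $Q_0(1)=1$ and

$$(\mathrm i\sin\theta)^qQ_0(\cos\theta)=:\sum_kd_ke^{\mathrm ik\theta}=(\mathrm i\theta)^q+O(\theta^\beta).$$

Thus $\sum_kd_kk^p=q!\,\mathbf 1\{p=q\}$ for $0\le p<\beta$.

Consider the interpolation scheme that uses, on each $[j,j+1]$, the polynomial through the $2s$ nearest integers. Its cardinal function $\ell$ is even, bounded and compactly supported. It satisfies $\sum_j\ell(t-j)u(j)=u(t)$ for polynomials $u$ of degree less than $2s$, and in particular $\int\ell=1$. Put

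$$g_j=\int G(t)\ell(Nt-j)\,dt,\qquad Q(\cos\theta)=Q_0(\cos\theta)\sum_jg_je^{\mathrm ij\theta}.$$

The sequence $g_j$ is even, $\sum g_j=1$ and $\sum|g_j|=O(1)$. Also $\deg Q=O(N)=o(K)$. For large $n$, Lemma 1 therefore provides weights for which

$$Y_i^{(q)}=\Delta^{-q}\sum_{j,k}g_jd_kY_{i+j+k}.$$

Apply Taylor's theorem first to the sum over $k$ and then to the interpolation of $m^{(q)}$. Uniformly in $m\in\mathcal M$ and interior $i$,

$$\mathbf EY_i^{(q)}=\sum_jg_jm^{(q)}(x_{i+j})+O(\Delta^s)=\int G(t)m^{(q)}(x_i+ht)\,dt+O(\Delta^s).$$

By (4), the absolute bias is at most $Bh^s\{\|P\|_1+o(1)\}$.

Since $g_j=N^{-1}\int G((j+u)/N)\ell(u)\,du$, the coefficient of $Y_{i+j}$ is

$$\Delta^{-q}N^{-q-1}\{(-1)^qG^{(q)}(j/N)+O(1/N)\}.$$

Only $O(N)$ coefficients are nonzero. The variance is therefore $\sigma^2\Delta h^{-2q-1}\{\|G^{(q)}\|_2^2+o(1)\}$. Our choice of $h$ gives equality in (8) for the two leading terms of the MSE, and their sum is $C(P)\rho_n$.

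**Theorem 4(b) and (c).** We use a hardest one-dimensional subproblem, as in Donoho and Liu (1991). Take $f$ with $\|f^{(\beta)}\|_\infty\le1$ for which $A'=|f^{(q)}(0)|/\|f\|_2^\tau$ is close to $A_{q,s}$. After mollification, $f$ is smooth and $f'\in L_2$.

Given $v_0>0$, define $h$ by $B^2h^{2\beta+1}\|f\|_2^2=v_0^2\sigma^2\Delta$, and let $m(x)=Bh^\beta f((x-x_i)/h)$. Then $\pm m\in\mathcal M$ and

$$\vartheta^2:=m^{(q)}(x_i)^2=v_0^{2\tau}A'^2\rho_n .$$

Write $(m(x_j))_{j\le n}=\sigma vu$, where $u$ is a unit vector and $v\ge0$. With $N=h/\Delta$, the bound $\sum_{j\in\mathbb Z}f(j/N)^2\le N\|f\|_2^2+2\|f\|_2\|f'\|_2$ gives $v^2\le v_0^2+o(1)$. Put the uniform prior on $\pm m$.

For (b), let

$$Y=\sigma\sqrt{1+v^2}\,\xi u+\sigma(I-uu^T)\zeta .$$

Here $\zeta$ is a standard normal vector, and $\xi\in\{-1,1\}$ is independent of $\zeta$ with mean $\pm v/\sqrt{1+v^2}$ under $\pm m$. Under each hypothesis $Y$ has mean $\pm\sigma vu$ and covariance $\sigma^2I$, so (2) holds. The posterior mean of the sign is $\xi v/\sqrt{1+v^2}$, and the Bayes risk is $\vartheta^2/(1+v^2)$. Take $v_0^2=\tau/(1-\tau)$ and let $A'\to A_{q,s}$.

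For (c), let $X$ be standard normal. The posterior mean of the sign is $\tanh(v\,u^TY/\sigma)$. By Jensen's inequality, the Bayes risk is

$$\vartheta^2e^{-v^2/2}\,\mathbf E\frac1{\cosh(vX)}\ge\frac{\vartheta^2e^{-v^2/2}}{\mathbf E\cosh(vX)}=\vartheta^2e^{-v^2}.$$

Take $v_0^2=\tau$ and use $\tau+(1-\tau)\log(1-\tau)=\sum_{k\ge2}\tau^k/\{k(k-1)\}\le\tau^2$.

## Appendix C. Proof Of Theorem 5

Put

$$\Lambda=\frac{\tau e^{2c_\tau}}{\sin\pi\tau}=\tau\sin(\pi\tau)\exp\Big(-\frac2\tau\int_0^\tau\log\sin(\pi u)\,du\Big),\qquad J=\frac{8L\Lambda}{\pi^2}.$$

The second form of $\Lambda$ follows by integration by parts. Then $C^*_{q,s}=\tau^\tau(1-\tau)^{1-\tau}\kappa_s^2J^{-\tau}$.

Write $\delta=L^{-1/2}$. By Lemma 3, part (b) follows once we show that $P^*$ is an error kernel and that

$$A(P^*)\le\kappa_sJ^{-\tau/2}\{1+O(\tau\delta)\},\qquad A_{q,s}\ge\kappa_sJ^{-\tau/2}\{1-O(\tau\delta)\}. \tag{10}$$

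In Sections C.1–C.4 we assume that $\tau\le\tau_0$ and that $L$ is large. Implied constants and $c>0$ depend only on $\tau_0$. We put $u_0=(1+\tau_0)/2$. Note that $\tau\ge1/L$ and $\Lambda\asymp1$.

### C.1 The Phase

The function $\phi$ is odd, real on $\mathbb R$, and analytic for $|\operatorname{Im}\zeta|<2-\tau_0$. On $|\operatorname{Im}\zeta|\le1$ we have $\phi'(\zeta)=\frac\pi2|\operatorname{Re}\zeta|+O(1)$ and $\phi''=O(1)$. Hence, for $|y|\le L$,

$$\Phi'(t+\mathrm iy)=1+\frac{\pi|t|}{2L^2}+O(L^{-1}),\qquad\Phi''(t+\mathrm iy)=O(L^{-2}). \tag{11}$$

Integrating vertically shows that $\operatorname{Im}\Phi>0$ for $0<y\le L$.

The definition of $c_\tau$ gives $\phi(\mathrm i\tau)/\mathrm i=\frac12\int_0^{2\tau}\chi(\mathrm iu)\,du-\tau c_\tau=0$. Since also $\phi(0)=0$ and $\phi''=O(1)$,

$$V(y)=y+O\big(y|y-s|/L^2\big),\qquad0\le y\le L. \tag{12}$$

For the strip $0<\operatorname{Im}z<L$ and the point $\mathrm iy$, the Poisson kernel of the lower edge is $\Pi_y(t)$. That of the upper edge has mass $y/L$ and equals

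$$-\Pi_y(t\pm\mathrm iL)=\frac y{L^2}\,p_{y/L}(t/L),\qquad p_u(x)=\frac{\sin\pi u}{2u(\cosh\pi x+\cos\pi u)}. \tag{13}$$

In particular, $p_u$ is a probability density.

The key property of the phase is

$$e^{-2\operatorname{Im}\Phi(t+\mathrm iL)}=e^{-2L}\Lambda\,p_\tau(t/L)=O(e^{-2L}). \tag{14}$$

To prove it, use $\chi(\zeta\pm\mathrm i)=\frac\pi2(\zeta\pm\mathrm i)\tanh\frac{\pi\zeta}2$ to obtain

$$\operatorname{Im}\phi'(x+\mathrm i)=\frac{\phi'(x+\mathrm i)-\phi'(x-\mathrm i)}{2\mathrm i}=\frac\pi2\,\frac{\sinh\pi x}{\cosh\pi x+\cos\pi\tau}.$$

Next,

$$\operatorname{Im}\phi(\mathrm i)+c_\tau=\frac12\int_0^{1+\tau}\chi(\mathrm iu)\,du+\frac12\int_0^{1-\tau}\chi(\mathrm iu)\,du=\log\Big(2\cos\frac{\pi\tau}2\Big).$$

The last equality holds because both sides equal $\log2$ at $\tau=0$ and have derivative $-\frac\pi2\tan\frac{\pi\tau}2$. Consequently

$$2\operatorname{Im}\phi(x+\mathrm i)=\log(2\cosh\pi x+2\cos\pi\tau)-2c_\tau,$$

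which is (14).

### C.2 Three Integrals

For $v>0$ let

$$F(v)=\frac4\pi\sum_{j\ge0}\frac{\varepsilon^je^{-(2j+1)v}}{2j+1}.$$

Termwise calculation gives $F'=-2/(\pi D)$ and

$$D(v)F(v)=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\varepsilon^ke^{-2kv}}{4k^2-1}\ge\frac2\pi(1-e^{-2v}). \tag{15}$$

It also gives $\int_0^\infty\gamma F\,dy=\kappa_s$ and $\int_0^\infty(y\gamma/D)\,dy=\frac\pi2s\kappa_s$.

Let $\lambda=\tau_0/u_0<1$. For $y\ge u_0L$ we have $s\le\lambda y$, and so

$$\gamma(y)\le\lambda^{-s}e^{\lambda y}\le e^{\lambda(1-\log\lambda)y}\le e^{(1-c)y}. \tag{16}$$

We claim that

$$\int_0^L\gamma\,F(V)\,dy=\kappa_s\{1+O(\tau\delta)\},\qquad\int_0^Ly\mu\,dy=\frac\pi2s\kappa_s\{1+O(\tau\delta)\}, \tag{17}$$

$$\int_0^L|y-s|\,y\mu\,dy=O(s^{3/2}). \tag{18}$$

The logarithmic derivatives of $D$ and $F$ are $O(1+1/v)$, the latter by (15). By (12), replacing $V(y)$ by $y$ therefore changes each integrand by a factor $1+O((1+y)|y-s|/L^2)$, which is bounded on $[0,L]$.

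The measures $\gamma F\,dy$ and $y\gamma\,dy/(sD)$ have mass $O(1/(s-1)!)$ on $[0,1]$. On $[1,\infty)$ their densities are at most a constant times the gamma densities with shapes $s$ and $s+1$. Under both measures, $|y-s|$ thus has integral $O(s^{1/2})$, and $(1+y)|y-s|$ has integral $O(s^{3/2})$. By (16), the tails beyond $u_0L$ are $O(e^{-cL})$. Since $s^{3/2}/L^2\le\tau\delta$, (17) and (18) follow.

The same argument shows that the integrands in (17) are $O(e^{-cL})$ on $[u_0L,L]$.

### C.3 The Upper Bound

**Smoothness and decay.** Let $R(z)=\int_0^L\Pi_y(z)\mu(y)\,dy$. Formula (5) extends $P^*$ analytically to $\operatorname{Re}z\ne0$, $|\operatorname{Im}z|\le L$. Fix $L$ and let $t=\operatorname{Re}z\to\pm\infty$. Then $R$ decays like $e^{-\pi|t|/L}$, while by (11) the cosine grows at most like $e^{\pi|t|/(2L)}$. So $P^*$ decays exponentially in the strip. By Cauchy's estimates, so do its derivatives on $\mathbb R$.

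Put $b=\pi/(2L)$ and $M(w)=\gamma(w)/\cos(\Phi(w)-s\pi/2)$. Since $\cos(\mathrm iv-s\pi/2)=\mathrm i^sD(v)$, we have $M(\mathrm iy)=\mu(y)/\mathrm i$. The function $M$ is odd and analytic near $[-\mathrm iL,\mathrm iL]$, except for a simple pole at $0$ when $s=1$. From

$$\Pi_y(z)=\frac b{2\pi\mathrm i}\{\coth b(z-\mathrm iy)-\coth b(z+\mathrm iy)\}$$

we obtain

$$R(z)=\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-\mathrm iL}^{\mathrm iL}b\coth\big(b(z-w)\big)M(w)\,dw .$$

This Cauchy integral has at most logarithmic singularities at $\pm\mathrm iL$.

Take two arcs from $-\mathrm iL$ to $\mathrm iL$ that bound a thin lens around the segment. Let $\tilde R$ be the average of the same integral over the two arcs. It is analytic inside the lens, where the residue theorem gives $R=\tilde R+\frac12\operatorname{sign}(\operatorname{Re}z)M$. Hence, in the lens,

$$P^*(z)=\tfrac12\operatorname{sign}(\operatorname{Re}z)\,\gamma(z)+\text{an analytic function}. \tag{19}$$

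Since $R$ is even and $\Phi$ is odd, $P^*$ has the required parity. Thus $P^*$ is an error kernel. Let $G$ be its smoothing kernel.

**The bias constant.** The bounded harmonic extension of $|\cos(w-s\pi/2)|$ from the real line to the upper half-plane is

$$U(w)=\frac2\pi-\frac4\pi\operatorname{Re}\sum_{k\ge1}\frac{\varepsilon^ke^{2\mathrm ikw}}{4k^2-1}.$$

The function $U\circ\Phi$ is bounded and harmonic in $0<\operatorname{Im}z<L$, and continuous up to the edges. By (14), it equals $2/\pi+O(e^{-2L})$ on the upper edge. The Poisson formula and (15) give

$$\int\Pi_y(t)\,\big|\cos(\Phi(t)-s\pi/2)\big|\,dt=D(V(y))F(V(y))-\frac yL\Big\{\frac2\pi+O(e^{-2L})\Big\}.$$

Both $\Pi_y$ and $\mu$ are positive. Integrating against $\mu$ and using (17), we find

$$\|P^*\|_1=(1-\tau)\kappa_s\{1+O(\tau\delta)\}. \tag{20}$$

**The variance constant.** Let $P_L(t)=P^*(t-\mathrm iL)$ and $\omega>0$. Move both halves of the Fourier integral of $P^*$ to the line $\operatorname{Im}z=-L$. By (19), the jump across the imaginary axis is $\gamma$, so

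$$\widehat{P^*}(\omega)=(-\mathrm i)^s\int_0^L\gamma(y)e^{-\omega y}dy+e^{-\omega L}\widehat{P_L}(\omega).$$

Since $\hat G=1-(\mathrm i\omega)^s\widehat{P^*}$, it follows that

$$\omega^q\hat G(\omega)=\int_L^\infty\gamma(y)\,\omega^\beta e^{-\omega y}dy-\mathrm i^s\omega^\beta e^{-\omega L}\widehat{P_L}(\omega). \tag{21}$$

The $L_2(0,\infty)$ norm of $\omega^\beta e^{-\omega y}$ is $\Gamma(2L)^{1/2}(2y)^{-L}\le\{L/(ey)\}^L$. By Minkowski's inequality and (16), the first term in (21) has norm at most

$$e^{-L}\gamma(L)\frac L{L-s}=O(e^{-cL}).$$

Also $\sup_{\omega>0}\omega^\beta e^{-\omega L}=e^{-L}\{1+O(1/L)\}$. Since $\hat G$ is even, Plancherel's theorem yields

$$\|G^{(q)}\|_2\le\sqrt2\,e^{-L}\|P_L\|_2\{1+O(1/L)\}+O(e^{-cL}). \tag{22}$$

Now use $|\cos w|\le\cosh\operatorname{Im}w$, (13), (14) and Minkowski's inequality. They give

$$\|P_L\|_2\le\frac{e^L\{1+O(e^{-2L})\}}{2\Lambda^{1/2}L^{3/2}}\int_0^Ly\mu(y)H(y/L)\,dy,\qquad H(u)^2=\int\frac{p_u^2}{p_\tau}\,dx\le\sup_x\frac{p_u(x)}{p_\tau(x)} .$$

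For $u\le u_0$, the derivative $\partial_u\log p_u(x)$ is bounded, so $H(u)\le1+O(|u-\tau|)$. For $u>u_0$, we have $H(u)=O((1-u)^{-1/2})$, which is integrable, and there $y\mu(y)=O(e^{-cL})$. By (17) and (18), the integral of $y\mu H$ is at most $\frac\pi2s\kappa_s\{1+O(\delta)\}$. Substitution in (22) gives

$$\|G^{(q)}\|_2\le\tau\kappa_sJ^{-1/2}\{1+O(\delta)\}.$$

Together with (20), this proves the first inequality in (10).

### C.4 The Lower Bound

For $\operatorname{Im}w\ge0$ define

$$S(w)=\frac4\pi\sum_{j\ge0}\frac{\varepsilon^je^{\mathrm i(2j+1)w}}{\mathrm i(2j+1)^2}.$$

Then $S'(\mathrm iv)=F(v)$. On the real line $T=\operatorname{Re}(\mathrm i^sS)$ is a triangular wave, with $|T|\le\pi/2$ and $|T'|=1$ almost everywhere.

Put $Z=S(\Phi)/\Phi'$ on $0\le\operatorname{Im}z\le L$. This function is continuous on the strip and analytic inside it. By (11), $Z(t+\mathrm iy)=O(1/(1+|t|/L^2))$, so its $L_2$ norm on each horizontal line is $O(L)$. By the Paley–Wiener theorem for a strip, $Z(\cdot+\mathrm iy)$ has Fourier transform $e^{-\omega y}\hat Z(\omega)$.

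On the upper edge the first term of $S$ dominates. Hence (11) and (14) give

$$\frac1{4\pi}\int e^{-2L(\omega-1)}|\hat Z(\omega)|^2d\omega=\frac{e^{2L}}2\|Z(\cdot+\mathrm iL)\|_2^2\le J\{1+O(1/L)\}. \tag{23}$$

Let $\eta=L^{-3/4}$. Split $Z=Z_-+Z_+$ into the parts with frequencies below and above $1-\eta$. The function $Z_-$ is analytic for $\operatorname{Im}z<L$. The function $Z_+$ is analytic for $\operatorname{Im}z>0$ and continuous up to the real line. For $0\le y\le u_0L$, the Cauchy–Schwarz inequality and (23) give

$$|Z_-'(t+\mathrm iy)|\le O(\sqrt L)\,e^{-y}\Big(\int_{-\infty}^{1-\eta}\omega^2e^{2(L-y)(\omega-1)}d\omega\Big)^{1/2}=O(L^{-2}e^{-y}). \tag{24}$$

Our test function is $f=\operatorname{Re}f_+$, where $\hat f_+=\mathrm i^s(\mathrm i\omega)^{1-\beta}\hat Z_+$. We estimate the three quantities in (1).

First, $f^{(\beta-1)}=T(\Phi)/\Phi'-\operatorname{Re}(\mathrm i^sZ_-)$. By (11) and (24),

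$$\|f^{(\beta)}\|_\infty\le1+O(L^{-2}). \tag{25}$$

Second, $\|f\|_2^2=\frac1{4\pi}\int_{1-\eta}^\infty\omega^{2-2\beta}|\hat Z|^2d\omega$. For $|\omega-1|\le\eta$ we have $\omega^{2-2\beta}=e^{-2L(\omega-1)}\{1+O(\delta)\}$, because $L\eta^2=\delta$. The frequencies above $1+\eta$ contribute $O(L^2(1+\eta)^{2-2\beta})=o(1)$. By (23),

$$\|f\|_2^2\le J\{1+O(\delta)\}. \tag{26}$$

Third, $f_+^{(q)}$ has transform $\omega^{-s}\,\mathrm i\omega\hat Z_+$, and $\omega^{-s}=\int_0^\infty\gamma(y)e^{-\omega y}dy$. Therefore

$$f_+^{(q)}(0)=\int_0^\infty\gamma(y)Z_+'(\mathrm iy)\,dy .$$

For $s\ge2$ this is Fubini's theorem. For $s=1$ both sides equal $\mathrm iZ_+(0)$.

For $y\le u_0L$, combine $Z'=S'(\Phi)-S(\Phi)\Phi''/\Phi'^2$ with (11), (12) and (24). This gives

$$Z_+'(\mathrm iy)=F(V(y))+O(L^{-2}e^{-y}).$$

For $y>u_0L$, the Cauchy–Schwarz inequality gives $Z_+'(\mathrm iy)=O(Le^{-(1-\eta)y})$. By (16), this range contributes $O(e^{-cL})$. Hence (17) yields

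$$f^{(q)}(0)=\kappa_s\{1+O(\tau\delta)\}. \tag{27}$$

Inserting (25)–(27) in (1) proves the second inequality in (10). This completes part (b).

### C.5 Uniformity

By part (b) and a subsequence argument, it remains to prove (a) along sequences with $\tau\to1$. Put $\alpha=1/\{\pi(2q+1)\}$.

Along such a sequence $s\to\infty$, so $\kappa_s\to4/\pi$. Since $\int_0^1\log\sin(\pi u)\,du=-\log2$, we have $\Lambda\sim4\pi(1-\tau)$. Also $L(1-\tau)=q+\frac12$. Thus $J\sim16/(\pi^2\alpha)$ and $\kappa_sJ^{-\tau/2}\sim\alpha^{\tau/2}$. We must show that $A_{q,s}\sim\alpha^{\tau/2}$.

The function with $\hat f(\omega)=(-\mathrm i\omega)^q\mathbf 1\{|\omega|\le1\}$ satisfies $f^{(q)}(0)=\|f\|_2^2=\alpha$ and $\|f^{(\beta)}\|_\infty\le\alpha$. Hence $A_{q,s}\ge\alpha^{\tau/2}$.

For the upper bound, fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define an error kernel by

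$$\hat P(\omega)=(\mathrm i\omega)^{-s}\psi\big(s(|\omega|-1)\big),\qquad \hat G(\omega)=1-\psi\big(s(|\omega|-1)\big).$$

Since $(2q+1)/s\to0$, we have $\|G^{(q)}\|_2^2\le\alpha(1+1/s)^{2q+1}\sim\alpha$.

Up to a unimodular factor and an affine change of variable, each half of $\hat P$ is $\psi(\xi)(1+\xi/s)^{-s}$. This function and its derivative are bounded in $L_2$ uniformly in $s$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its inverse transform is bounded in $L_1$. Affine changes of the frequency variable preserve that norm, so $\|P\|_1=O(1)$. As $\tau\to1$, we conclude that $A_{q,s}\le A(P)\le\{1+o(1)\}\alpha^{\tau/2}$.

## Appendix D. Proof Of Proposition 7

Write the estimator as $\sum_ja_jY_{i+j}$ and put $T=\sqrt{2q}$. In case (i) let $h=\Delta(\sum_lk_l^2)^{1/2}$, and in case (ii) let $h=h_n/T$. In both cases $a_j=0$ for $|j|\Delta>Th$, and $\sum_ja_j(j\Delta)^q=q!$. By the Cauchy–Schwarz inequality, the variance is at least

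$$\frac{\sigma^2\Delta\,(q!)^2}{2(Th)^{2q+1}}\ge(c_1q)^q\,\sigma^2\Delta h^{-2q-1}, \tag{28}$$

where $c_1>0$ is an absolute constant.

For $\omega>0$, the function $m(x)=B(h/\omega)^\beta\cos\{\omega(x-x_i)/h-q\pi/2\}$ belongs to $\mathcal M$. The bias at this function is $B(h/\omega)^s(\Gamma_n-1)$, where

$$\Gamma_n=\operatorname{Re}\Big\{(\mathrm i\omega/h)^{-q}\sum_ja_je^{\mathrm i\omega j\Delta/h}\Big\}.$$

We show that $\Gamma_n$ stays away from one for some $\omega$ that does not depend on $q$.

In case (i), take $\omega=1$. For $0<x\le1$ we have $0\le\sin(x)/x\le1-x^2/7$. Both weight sequences satisfy $\sum_jw_{j,l}j^2\ge k_l^2/2$. Hence

$$\Gamma_n=\prod_{l=1}^q\sum_jw_{j,l}\frac{\sin(j\Delta/h)}{j\Delta/h}\le\prod_{l=1}^q\Big(1-\frac{k_l^2\Delta^2}{14h^2}\Big)\le e^{-1/14}.$$

In case (ii), Riemann sums in the normal equations give $a_j=\Delta h^{-q-1}\{W(j\Delta/h)+o(1)\}$, uniformly over the window. On $[-T,T]$, the function $W$ is $(1-t^2/T^2)^\nu$ times a polynomial of degree at most $q+r$. It is uniquely determined by $\int t^pW\,dt=q!\,\mathbf 1\{p=q\}$ for $0\le p\le q+r$.

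Let $G_q$ be $(1-t^2/T^2)_+^{q+\nu}$ times the polynomial of degree at most $r$ for which $\int t^pG_q\,dt=\mathbf 1\{p=0\}$ for $0\le p\le r$. Integration by parts and uniqueness show that $W=(-1)^qG_q^{(q)}$. Thus $\Gamma_n\to\hat G_q(\omega)$ as $n\to\infty$.

As $q\to\infty$, the weight $(1-t^2/(2q))_+^{q+\nu}$ converges to $e^{-t^2/2}$ and is dominated by it. So $G_q$ converges in $L_1$ to a polynomial times $e^{-t^2/2}$. We can therefore fix $\omega$, depending only on $r$, such that $\hat G_q(\omega)<1/2$ for all large $q$.

In both cases, for large $q$ and then large $n$, the squared bias is at least $c_2B^2h^{2s}$, with $c_2>0$ independent of $q$. By (8) and (28), the worst case MSE is at least $c_2^{1-\tau}(c_1q)^{q\tau}\rho_n$. Since $q\tau=s+O(1/q)$, this is at least $cq^s\rho_n$.

## References

N.I. Achieser. *Theory of Approximation*. Ungar, 1956.

V.V. Arestov. Approximation of unbounded operators by bounded operators and related extremal problems. *Russian Math. Surveys*, 51(6):1093–1126, 1996.

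R. Charnigo, B. Hall, and C. Srinivasan. A generalized $C_p$ criterion for derivative estimation. *Technometrics*, 53(3):238–253, 2011.

W. Dai, T. Tong, and M.G. Genton. Optimal estimation of derivatives in nonparametric regression. *J. Mach. Learn. Res.*, 17(164):1–25, 2016.

K. De Brabanter, J. De Brabanter, B. De Moor, and I. Gijbels. Derivative estimation with local polynomial fitting. *J. Mach. Learn. Res.*, 14:281–301, 2013.

E. Diekema and T.H. Koornwinder. Differentiation by integration using orthogonal polynomials, a survey. *J. Approx. Theory*, 164:637–667, 2012.

D.L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22(1):238–270, 1994a.

D.L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170, 1994b.

D.L. Donoho and R.C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.*, 19(2):668–701, 1991.

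J. Fan and I. Gijbels. *Local Polynomial Modelling and Its Applications*. Chapman & Hall, 1996.

V.N. Gabushin. Exact constants in inequalities between norms of derivatives of functions. *Math. Notes*, 4(2):624–630, 1968.

I.A. Ibragimov and R.Z. Khas'minskii. On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.*, 29(1):18–32, 1985.

G.A. Kalyabin. Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional. Anal. i Prilozhen.*, 38(3):29–38, 2004.

A.N. Kolmogorov. On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval. *Uchen. Zap. Moskov. Gos. Univ. Mat.*, 30:3–16, 1939.

Y. Liu and K. De Brabanter. Derivative estimation in random design. *Advances in Neural Information Processing Systems*, pages 3445–3454, 2018.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

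L.V. Taikov. Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Math. Notes*, 4(2):631–634, 1968.

W.W. Wang and L. Lin. Derivative estimation based on difference sequence via locally weighted least squares regression. *J. Mach. Learn. Res.*, 16:2617–2641, 2015.

L.H. Zhao. Minimax linear estimation in a white noise problem. *Ann. Statist.*, 25(2):745–755, 1997.
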